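# Almost All of the Relaxed Stability Region Is Achievable under a Stringent Constraint over Markov ON/OFF Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves $N$ users over independent, positively correlated Markov ON/OFF channels whose transition probabilities are known and at least $\delta>0$. It may schedule at most $M$ users per slot, and it observes channels only through ACK/NACK feedback. Ouyang, Eryilmaz and Shroff showed that the stability region under a relaxed, time-average constraint can be approached up to a vanishing margin per user, by broadcasting dummy packets to more than $M$ users. Their guarantee covers a vanishing fraction of the volume of that region.

We give a low-complexity scheduler that uses no broadcasts and does not know the arrival rates. For large $N$ and every $M\le N$, it supports all but a fraction $e^{-c\mathcal E}$ of the volume of the relaxed region, where

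$$\mathcal E=M^2/N+\min\{(N^2/M)^{1/3},M\}+\sqrt{N/M}\ \ge\ \max\{M^{3/5},N^{1/3}\}.$$

For large $M$ it also supports every rate vector covered by the earlier guarantee. If, in addition, $N\ge 2M$ and the channel correlations are at least $\delta$, then a fraction at least $e^{-C\mathcal E}$ is supported by no scheduler. The constants $c,C$ depend only on $\delta$.

## I. Introduction

A wireless scheduler that sees all current channel states can be made throughput optimal by a max-weight rule [2]. With ARQ feedback it sees only the channels it has just used. Channel memory then makes each transmission a measurement as well, and scheduling becomes a restless bandit problem [3].

For Markov ON/OFF channels, round-robin policies give inner bounds on the stability region [4], and linear programs of exponential size approach the whole region [5]. For weighted sum-throughput, the Whittle index is explicit [6], a $(2+\epsilon)$-approximation is known [7], and the index policy is asymptotically optimal under additional conditions [8]. If the limit of $M$ transmissions need only hold on average, a low-complexity policy achieves the resulting region $\Lambda_{rel}$ [9].

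The closest work to ours is [1], which imposes the limit in every slot. Its main result, Proposition 2, stabilizes all $\lambda$ with $\lambda+\epsilon_M\mathbf 1\in\Lambda_{rel}$, where $\epsilon_M\to0$ and $\epsilon_M\sqrt M\to\infty$. When too many users qualify for service, that policy broadcasts a dummy packet and collects feedback from all of them. The margin $\epsilon_M$ is small, but it is paid in each of $N$ coordinates. As a result, the guaranteed set has at most a fraction $e^{-\sqrt N}$ of the volume of $\Lambda_{rel}$ for large $M$.

Later work on restless bandits mostly concerns a single reward, with $M/N$ fixed. Per-arm gaps of order $N^{-1/2}$, up to logarithms, hold under synchronization or mixing conditions, even for heterogeneous arms [10]–[12]. For identical finite-state arms, non-degeneracy gives smaller gaps [13]–[16], and these are exponentially small under a global attractor or local stability condition [14], [15]. Individual constraints on the arms are studied in [17]. To our knowledge, none of these results determines how much of $\Lambda_{rel}$ survives the per-slot limit. That question requires meeting $N$ different rates at once, at every ratio $N/M$.

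Under the channel assumptions of [1], and for large $N$, our contributions are the following.

- We construct a scheduler that transmits to, and hears from, at most $M$ users per slot. It supports all but a fraction $e^{-c\mathcal E}$ of the volume of $\Lambda_{rel}$, and for large $M$ it also supports the set guaranteed in [1] (Proposition 2). The volume bound holds even for $M=1$ and assumes no non-degeneracy or attractor property.
- We prove that the exponent is optimal up to a constant factor when $N\ge2M$ and the correlations are at least $\delta$ (Proposition 3). It has four regimes:

| Range of $N$ | $[M,M^{7/5}]$ | $[M^{7/5},M^2]$ | $[M^2,M^3]$ | $[M^3,\infty)$ |
|---|---|---|---|---|
| Order of $\mathcal E$ | $M^2/N$ | $(N^2/M)^{1/3}$ | $M$ | $\sqrt{N/M}$ |

## II. System Model

### A. Downlink Scheduling Problem

We use the model of [1]. The channels $X_i[t]\in\{0,1\}$, $1\le i\le N$, are independent stationary Markov chains. Channel $i$ moves from 0 to 1 with probability $p_i$ and from 1 to 0 with probability $q_i$. These probabilities are known, and throughout

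$$p_i\ge\delta,\qquad q_i\ge\delta,\qquad \theta_i:=1-p_i-q_i>0. \tag{1}$$

The arrivals $A_i[t]$ are i.i.d. over time, independent of the channels, and have mean $\lambda_i$. Let $a_i[t]\in\{0,1\}$ indicate that user $i$ is scheduled, or *active*. Its queue obeys

$$Q_i[t+1]=(Q_i[t]-a_i[t]X_i[t])^++A_i[t].$$

An active user, backlogged or not, reveals $X_i[t]$ by an ACK or NACK at the end of the slot. No other channel is observed. Policies may be randomized and history dependent. The *load* of a slot is its number of active users, and the *stringent constraint* is

$$\sum_i a_i[t]\le M\quad\text{for all }t. \tag{2}$$

### B. Belief Value Evolution

Given the feedback history, the current channel states are independent. The belief $\pi_i[t]$ is the conditional probability that $X_i[t]=1$. It starts at $b_i=p_i/(p_i+q_i)$, stays in $[\delta,1-\delta]$, and satisfies

$$\pi_i[t+1]=p_i+\theta_i\big(a_i[t]X_i[t]+(1-a_i[t])\pi_i[t]\big). \tag{3}$$

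When the latest feedback is $k$ slots old, the belief is $u_i(k):=b_i(1-\theta_i^k)$ after a NACK and $b_i+(1-b_i)\theta_i^k$ after an ACK. We extend $u_i$ to real arguments by linear interpolation.

### C. Network Stability Regions

A policy *supports* $\lambda$ if every queue length converges in distribution. Let $\Lambda_{str}$ be the closure of the set of vectors that can be supported under (2). Define $\Lambda_{rel}$ in the same way under the *relaxed constraint* that the long-run expected average load is at most $M$. Then $\Lambda_{str}\subseteq\Lambda_{rel}$.

Write $\mathbb P_{vol}$ for normalized Lebesgue measure on $\Lambda_{rel}$, and put

$$r=N/M,\qquad \mathcal E=M/r+\min\{(Mr^2)^{1/3},M\}+\sqrt r. \tag{4}$$

Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $\delta$ and may change from line to line. We always assume $N\ge N_0(\delta)$. Since $\mathcal E\ge N^{1/3}$, powers of $N$ can be absorbed into $e^{\pm c\mathcal E}$.

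## III. The Stability Region under the Relaxed Constraint

### A. Airtime of a Single User

A *visit* serves a user in consecutive slots up to and including the first NACK. For real $\tau\ge1$, the *$\tau$-rule* starts a new visit $\lfloor\tau\rfloor$ or $\lfloor\tau\rfloor+1$ slots after each NACK, choosing independently with mean $\tau$. Such rules are known to solve the relaxed problem [6], [7].

A cycle contains one NACK and, on average, $u_i(\tau)/q_i$ ACKs. The throughput (ACK rate) and the airtime (fraction of active slots) are therefore

$$x=\frac{u_i(\tau)}{q_i\tau+u_i(\tau)},\qquad f=\frac{q_i+u_i(\tau)}{q_i\tau+u_i(\tau)}. \tag{5}$$

As $\tau$ grows, $x$ decreases from $b_i$ to 0. Thus (5) defines functions $\tau_i(x)$ and $f_i(x)$. Put $f_i(0)=0$ and $F(\lambda)=\sum_if_i(\lambda_i)$.

We need the cost of departing from the rule. Fix $x\in(0,b_i]$ and $w_i=\lfloor\tau_i(x)\rfloor$. An *interruption* is a slot in which user $i$ is not served although it sent an ACK in the previous slot. A *timing fault* is a slot in which its latest feedback is a NACK, and it is either served at age below $w_i$ or not served at age $w_i+1$. A *rate* is a limit of expected counts per slot, along a sequence of horizons on which all the rates considered exist.

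**Lemma 1.**

(i) The function $f_i$ is convex, with slopes in $[1,C]$. Moreover $f_i(x)\asymp x\asymp1/\tau_i(x)$ and $|dx/d\tau|\asymp\tau^{-2}$.

(ii) Suppose a policy gives user $i$ throughput at least $x$, with timing faults at rate $\varphi_i$ and interruptions at rate $\varphi_i'$. Then its NACK rate is at least

$$f_i(x)-x+\delta^2\theta_i^{w_i}\varphi_i+\delta\theta_i\varphi_i'. \tag{6}$$

(iii) $\Lambda_{rel}=\{\lambda\in\prod_i[0,b_i]:F(\lambda)\le M\}$.

**Proof:** See Appendix A. ∎

### B. Typical Rate Vectors

We compare $\mathbb P_{vol}$ with a product measure, as is done for Orlicz balls in [18].

**Lemma 2.** There is $\omega\in[0,r]$ with $1+\omega\asymp r$ such that the probability measure $\mu$ on $\prod_i[0,b_i]$ with density proportional to $e^{-\omega F}$ satisfies $\mathbb P_{vol}\le3N^2\mu$. Its marginal densities are $\asymp re^{-\omega f_i(x)}$. Also,

$$\mathbb P_{vol}(F>M-\epsilon)\ge1-e^{-\omega\epsilon}\quad\text{for }\epsilon>0.$$

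These statements hold for every real $M\in[1/2,N]$.

**Proof:** See Appendix B. ∎

## IV. Meeting a Throughput Target under the Stringent Constraint

### A. Emulation in Place of Broadcasting

The broadcasts in [1] keep the beliefs on the trajectory of a relaxed policy. We keep a simulated system on that trajectory, adapting the follow-the-virtual-advice idea of [10].

A *nominal system* has beliefs $\tilde\pi_i$ with arbitrary initial values. It activates users according to its own history, draws their outcomes independently with probabilities $\tilde\pi_i$, and updates by (3).

To *emulate* it, we serve at most $M$ of its active users and call the others *blocked*. The nominal outcome of a blocked user is drawn afresh. For a served user, we randomize the real feedback into a Bernoulli($\tilde\pi_i$) outcome that differs from it with probability $|\pi_i-\tilde\pi_i|$. This preserves the law of the nominal system.

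**Lemma 3.** Over any horizon, the expected number of real ACKs of a user is at least the expected nominal number minus $(1+J)/\delta$, where $J$ is its expected number of blocked slots.

**Proof:** Let $d[t]=\mathbb E|\pi_i[t]-\tilde\pi_i[t]|$. By (3), $d[t+1]\le\theta_i(d[t]+\Pr(i\text{ is blocked at }t))$. Hence $\sum_td[t]\le(1+J)/(2\delta)$. The loss is at most $J+\sum_td[t]$, and $\delta\le1/2$. ∎

### B. Policy for One Frame

We fix constants in the following order, each depending on $\delta$ and the earlier ones: a small $\beta\le10^{-3}$, a small $\eta$ with $1/\eta$ an integer, a large integer $w_0$, a small $\gamma$, a large $C_1$, and a small $c_1$. Put

$$h=e^{-c_1\mathcal E},\qquad T=\lceil h^{-4}\rceil,\qquad g=C_1\sqrt M,\qquad w=\max\{w_0,\lceil r\rceil\},$$

$$L=3\max\{w,(Mw^2)^{1/3}\},\qquad W=\min\{w,\lceil L^2/(\eta w^2)\rceil\},\qquad B=w^9.$$

By pigeonhole, we can fix a set $\mathcal C$ of at least $\eta^2N$ users whose pairs $(p_i,q_i)$ lie in one square of side $\eta$.

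For a target $x\in\prod_i(0,b_i]$, abbreviate $\tau_i=\tau_i(x_i)$, $w_i=\lfloor\tau_i\rfloor$ and $f_i=f_i(x_i)$. Put $m_i=1+b_i/q_i$ and $\nu_i=x_iq_i/b_i$. Visits that start at belief $b_i$ have mean length $m_i$, and they yield throughput $x_i$ if made at rate $\nu_i$.

The target is *light* if $F(x)\le M-g$. It is *regular* if $F(x)\le M$ and the applicable condition below holds.

- **Case $N\le M^3$.** The set $\mathcal C$ contains a set $\mathcal A$ of $\lceil\gamma Mw\rceil$ *elastic* users, with $w\le w_i<2w$ and $\tau_i-w_i\in[1/3,2/3]$. If $W<w$, it also contains a set $\mathcal S$ of $\lceil\eta\gamma Mw^2/L\rceil$ *reserve* users, with $\tau_i\in[L,2L]$. If $W=w$, we put $\mathcal S=\emptyset$. All other users are *rigid*.
- **Case $N>M^3$.** Every user has $\tau_i\ge\sqrt r$.

We also use the golden-ratio schedule of [19]. A *wheel* with weights $\nu_j$ of total $\nu$ divides a circle of length one into arcs of lengths $\nu_j/\nu$. Its $k$th draw is the owner of the point $k(\sqrt5-1)/2 \bmod 1$. This point is at distance at least $1/(3k)$ from 0, so two draws of $j$ are at least $\nu/(3\nu_j)$ positions apart. The first $K$ draws include $j$ exactly $K\nu_j/\nu+O(\log(K+2))$ times [20, Ch. 2].

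**Algorithm $\mathrm{Serve}(x)$.** Forget earlier feedback and emulate the first applicable nominal system below for $T$ slots. If none applies, stay idle.

*Mode 1 ($x$ is light).* Each user independently follows the stationary $\tau$-rule with airtime $\min\{1,(1+g/(2M))f_i\}$. Users with airtime 1 are never blocked. Excess load is removed by blocking a uniformly random subset of the other active users.

*Mode 2 ($x$ is regular and $N\le M^3$).* Number the slots $-3B+1,\dots,T'$, where $T'=T-3B$. Block everyone in slots $t\le0$ and in slots with nominal load above $M$. Put

$$\rho=\sum_{i\in\mathcal A}\frac{m_i}{\tau_i+b_i/q_i},\qquad G=\sum_{i\in\mathcal S}m_i\nu_i.$$

1. **Rigid users** follow independent stationary $\tau_i$-rules.
2. **Elastic users** begin the frame with belief $b_i$, a visit, and an independent uniform *credit* $z_i\in[0,1/2]$. The slot $t$ that comes $w_i$ slots after a NACK is a *decision slot*. The next visit starts at $t$ if $z_i\ge y[t]$, and is otherwise *deferred* to $t+1$. Then $z_i\leftarrow z_i+\mathbf 1\{\text{deferred}\}-\xi$, where $\xi$ is drawn afresh, uniformly from $\tau_i-w_i+[-1/6,1/6]$.
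3. **Reserve users**, if any, start at belief $b_i$ and share a wheel with weights $\nu_i$. Let $y'[0]=0$ and $\kappa=\beta\rho/(4GW)$. During $(jW,(j+1)W]$, $j\ge0$, the quantity $y'$ rises by $\kappa$ per slot if $y[jW]>0$, and otherwise falls by $\kappa$ per slot. Slots $1,\dots,t$ together make $\lfloor\nu(t-y'[t])\rfloor$ draws. Each draw starts a visit unless its user is already active.
4. **The threshold** is $y[t]=0$ for $t\le0$. For $t\ge1$, choose $y[t]$ within $\beta$ of $y[t-1]$ so that the slot is *full*, meaning that its load is $\lfloor tF(x)\rfloor-\lfloor(t-1)F(x)\rfloor$. If this is impossible, keep $y[t]=y[t-1]$.

*Mode 3 ($x$ is regular and $N>M^3$).* Start all beliefs at $b_i$. Use one wheel for all users, with an additional blank arc of weight $\nu_0=M-\sum_im_i\nu_i$. In each slot, each of the $M$ places not held by a continuing visit takes one draw and starts a visit to the user drawn. The place idles for that slot if the draw is blank or its user is already active.

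**Remarks.**

(1) By Lemma 1, choosing between waits $w_i$ and $w_i+1$ wastes no airtime. Using such neutral choices to absorb fluctuations is the mechanism of [13]–[15]. The credits are a form of debt-first scheduling [21], and we analyze them as a virtual clock [22]. They make all elastic users lag by nearly the same amount, which is what preserves each individual rate.

(2) The threshold drifts. Reserve users correct the drift at an exponentially small cost, because their channels have almost mixed between visits.

### C. Performance of the Policy

**Proposition 1.** $\mathrm{Serve}(x)$ obeys (2). If $x$ is light or regular, every user $i$ receives at least $(x_i-h/2)T$ ACKs in expectation. If $x$ is light and $x_i=b_i$, user $i$ is served in every slot.

**Proof:** The main case is Mode 2. We couple the elastic users to independent renewal processes in virtual time and show by induction that, with high probability, every slot $t\ge1$ is full. Conservation of airtime then determines the individual throughputs. Appendix C gives the details. ∎

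## V. Queue Stability over Time Frames

**Algorithm Frame.**

1. Draw an offset uniformly from $\{0,\dots,T-1\}$ and a shift $U$ uniformly from $[0,1)$. Stay idle until the offset, and then use frames of $T$ slots.
2. At the start of a frame, let $\hat\lambda_i$ be the empirical arrival rate so far (initially 0). Let $x_i$ be the smaller of $b_i$ and the point of $h(\mathbb Z+U)$ in $[\hat\lambda_i+h,\hat\lambda_i+2h)$.
3. Run $\mathrm{Serve}(x)$ with fresh randomness.

The next two propositions are our main results.

**Proposition 2.** Assume (1), $N\ge N_0(\delta)$ and $1\le M\le N$. Algorithm Frame obeys (2) and supports

(i) every $\lambda\in\prod_i[0,b_i)$ with $F(\lambda)\le M-C\sqrt M$;

(ii) every $\lambda\in\Lambda_{rel}$ outside a set of $\mathbb P_{vol}$-measure at most $e^{-c\mathcal E}$.

**Proof:** The target is eventually constant, and Lemma 2 shows that it is regular for all but an exponentially small fraction of $\lambda$. Proposition 1 then gives stability. See Appendix D. ∎

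**Proposition 3.** Assume in addition that $N\ge2M$ and $\theta_i\ge\delta$ for all $i$. Then

$$e^{-C\mathcal E}\ \le\ 1-\frac{\operatorname{vol}\Lambda_{str}}{\operatorname{vol}\Lambda_{rel}}\ \le\ e^{-c\mathcal E}.$$

**Proof:** The upper bound follows from Proposition 2(ii). For the lower bound, rare bursts of ACKs force every policy to idle or to commit faults. By (6), this excludes a layer along the boundary of $\Lambda_{rel}$. See Appendix E. ∎

**Remarks.**

(1) If $\lambda\ge0$ and $\lambda+\epsilon_M\mathbf 1\in\Lambda_{rel}$, then $F(\lambda)\le M-N\epsilon_M$. So for large $M$, Proposition 2(i) covers the set guaranteed in [1]. That set lies in $(1-\epsilon_M)\Lambda_{rel}$, which gives the volume bound quoted in the introduction. The square-root order in part (i) is familiar from [10], [11]. The new results are part (ii) and its converse.

(2) Some correlation is needed for the converse. For memoryless channels, time sharing gives $\Lambda_{str}=\Lambda_{rel}$.

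(3) The policy uses $O(N\log N)$ real-arithmetic operations and random draws per slot, amortized over a frame. Its frames are long, and we make no claim about delay. The same proof allows any $h\in[e^{-c_1\mathcal E},N^{-C}]$, with missing fraction $O(N^2h)+e^{-c\mathcal E}$. Polynomial frames therefore suffice for a polynomially small missing fraction.

## VI. Conclusion

With many users and channels satisfying (1), the per-slot constraint removes only an exponentially small fraction, in $\mathcal E$, of the relaxed stability region. The rest is reached without dummy broadcasts. For $N\ge2M$ and correlations at least $\delta$, the order of the exponent is exactly (4). We have not determined its leading constant, the best dependence on $\delta$, or the delay attainable near the boundary.

## Appendix A. Proof of Lemma 1

We drop the index $i$ except in $w_i$. Let $\Delta=u(w_i+1)-u(w_i)=p\theta^{w_i}$ and $\alpha=u(w_i)-w_i\Delta$. By concavity of $u$, the intercept $\alpha$ increases with $w_i$, so $2\delta^2\le p(1-\theta)\le\alpha\le1$. For $\tau\in[w_i,w_i+1]$, (5) gives

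$$\frac{dx}{d\tau}=-\frac{q\alpha}{(q\tau+u(\tau))^2},\qquad f(x)-x=\frac{(q+\Delta)x-\Delta}{\alpha}. \tag{7}$$

This proves (i) apart from convexity.

Consider a transmission made $k$ slots after the previous one. After a NACK its belief is at most $\alpha+\Delta k$. If $k\notin\{w_i,w_i+1\}$, the shortfall is at least $\Delta(1-\theta)\ge\delta^2\theta^{w_i}$. After an ACK the belief is at most $1-q-\Delta+\Delta k$. If $k\ge2$, the shortfall is at least $q\theta$.

Sum over all transmissions, using that the gaps $k$ add up to at most the horizon. With ACK rate $\bar x$ and NACK rate $\bar n$, we obtain

$$\bar x\le\alpha\bar n+(1-q-\Delta)\bar x+\Delta-\delta^2\theta^{w_i}\varphi-\delta\theta\varphi'.$$

Together with (7) and $\alpha\le1$, this proves (ii). Applied to the other $\tau$-rules, it shows that $f$ lies above each of its affine pieces, so $f$ is convex.

A stable queue has $Q_i[t]/t\to0$ in probability, so its throughput is at least $\lambda_i$. Throughput is at most $b_i$, and by (ii) the airtime is at least $f_i(\lambda_i)$. Conversely, an interior point of the set in (iii) is supported by independent $\tau$-rules for a slightly larger vector. Each rule is a finite aperiodic Markov chain, so the theorem of [23], stated in Appendix D, applies. ∎

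## Appendix B. Proof of Lemma 2

Let $v(m)=\operatorname{vol}\{\lambda\in\prod_i[0,b_i]:F(\lambda)\le m\}$. Since $F$ is convex, the Brunn–Minkowski inequality shows that $v^{1/N}$ is concave. Let $\omega$ be the right derivative of $\log v$ at $M$. Then $0\le\omega\le N/M$ and $v(m)\le v(M)e^{\omega(m-M)}$, which gives the bound on $\mathbb P_{vol}(F>M-\epsilon)$. Furthermore,

$$\int e^{-\omega F}=e^{-\omega N}v(N)+\int_0^N\omega e^{-\omega m}v(m)\,dm\le(1+\omega N)v(M)e^{-\omega M}.$$

So the density of $\mu$ on $\Lambda_{rel}$ is at least $1/(3N^2v(M))$.

Because $f_i(x)\asymp x$, the marginal densities are $\asymp(1+\omega)e^{-\omega f_i(x)}$. Each $f_i(\lambda_i)$ thus exceeds $c/(1+\omega)$ with $\mu$-probability at least $1/2$. Hoeffding's inequality gives $\mu(F\le cN/(4(1+\omega)))\le e^{-N/8}$. Since $\mu(F\le M)\ge1/(3N^2)$, it follows that $1+\omega\ge cr$. ∎

## Appendix C. Proof of Proposition 1

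Constraint (2) holds by construction. All quantities below refer to the nominal system.

### A. Mode 1

Let $M'$ be the number of places left by the users of airtime 1. Fix another user $i$. The number $Y$ of its active competitors for these places is independent of its own activity, with $\mathbb EY\le M'-g/2$ and $\operatorname{Var}Y\le M'$. Since $(s-d)^+\le s^2/(4d)$ for $d>0$, an activation of $i$ is blocked with probability at most

$$\frac{\mathbb E(Y+1-M')^+}{M'}\le\frac1{2g-4}\le\frac1g.$$

By Lemma 3, the throughput loss is at most $2f_i/(\delta g)+1/(\delta T)$. By Lemma 1(i), the nominal throughput is at least $x_i+cf_ig/M$. For large $C_1$ this gain covers the first loss term, and the second is at most $h/2$.

### B. Mode 2: A Good Event

For Mode 2, the constants in $O(\cdot)$ and $\asymp$ do not depend on $\beta,\eta,w_0,\gamma$. The constants $c,C$ may depend on these four, but not on $c_1$. Since $N\le M^3$, $M$ is large. The definitions give

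$$\rho\asymp\gamma M,\qquad|\mathcal A|\asymp\rho w,\qquad M/W\ge c\mathcal E.$$

If $\mathcal S\ne\emptyset$, then $G\asymp\nu\asymp\eta\rho w^2/L^2$, and hence

$$G=O(\eta\rho),\quad GW\asymp\rho,\quad\kappa\le\tfrac12,\quad\nu\ge2,\quad\mathcal E\le CMw^2/L^2\le CL. \tag{8}$$

For $k\ge w$ we have $0\le b_i-u_i(k)\le(1-\delta)^w\le\eta/w$. Therefore

$$\rho+G+\sum_{i\text{ rigid}}f_i=F(x)+O(\eta\rho/w). \tag{9}$$

Let $\ell_{\mathcal J}[t]$ be the load of a set $\mathcal J$ of users, and let $V[t]=t-y[t]$ be *virtual time*. For an elastic user we use the following terms.

- If its $k$th decision slot is $\sigma_k$ and its credit just before that decision is $z_{(k)}$, the ensuing visit has *tag* $\phi_k=\sigma_k-z_{(k)}$ and *weight* $m_i$.
- It is *on track at $t$* if its credit $z_i[t]$ at the end of slot $t$ is within $0.9$ of $y[t]$.
- A slot is *marked* if it carries the $w$th or a later ACK of one of its visits. The user is *calm at $t$* if at most half of every interval $(s,t]$ is marked.

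If visit $k$ has $D_k$ ACKs, the deferral indicator cancels from the tag increment:

$$\phi_{k+1}=\phi_k+w_i+\xi_k+D_k. \tag{10}$$

Two draws of the same reserve user are at least $c'L$ slots apart for a constant $c'$, because there are at most $2\nu$ draws per slot.

**Lemma 4.** There is an event $\Omega$ with $\Pr(\Omega^c)\le N^CTe^{-c\mathcal E}$ on which the following hold throughout the frame.

(G1) The rigid load summed over any interval of at most $W$ slots is within $\eta\rho$ of its mean.

(G2) For $\mathcal J\in\{\mathcal A,\mathcal S\}$, in each slot $|\sum_{i\in\mathcal J}a_i(X_i-\pi_i)|\le\eta(\rho+\ell_{\mathcal J})$. Also, the sum of $\sum_{i\in\mathcal J}a_i(X_i-\pi_i)/q_i$ over any interval of at most $W$ full slots has absolute value at most $\eta\rho$.

(G3) No reserve visit lasts more than $c'L/2$ slots. Hence every draw starts a visit, at a belief within $e^{-cL}$ of $b_i$.

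(G4) At each time, at most $\eta\rho$ elastic users are not calm.

(G5) For every slot $s$ and every interval $I\subseteq V[s]+[B/2,2B]$ of length at most $2W$, the tags in $I$ have total weight $\rho|I|+O(\eta\rho+d_s)$. Here $d_s$ is the number of elastic users off track at $s$. (We let the nominal system run beyond the frame so that all tags are defined.)

**Proof:** It suffices to bound each failure probability at one time by $N^Ce^{-c\mathcal E}$.

*(G1).* For a rigid user, let $\psi[t]$ be the conditional expectation of $\sum_s(a_i[s]-f_i)$ from $t$ through the next NACK, given the current state including the wait already drawn. Then $\psi=O(1)$, and a whole cycle contributes mean zero. Thus $a_i[t]-f_i+\psi[t+1]-\psi[t]$ is a bounded martingale difference that vanishes in idle slots.

Also $|\psi[t+1]-\psi[t]|=O(a_i[t]+f_i)$, so $\mathbb E(\psi[t+n]-\psi[t])^2=O(nf_i)$. The user's airtime over $n$ slots therefore has variance $O(nf_i)$, and it is bounded by $n$. Bernstein's inequality across users gives failure probability $2e^{-cM/W}$.

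*(G2).* The first part is Hoeffding's inequality, applied conditionally on the past. For the second, apply Azuma's inequality to the transmissions in slots of load at most $M$. These slots are determined before their outcomes are drawn, and they contain at most $MW$ transmissions.

*(G3).* Visit lengths have geometric tails, and $L\ge c\mathcal E$ by (8).

*(G4).* Realize the elastic outcomes as observations of independent stationary channels. A marked slot ends a run of $w$ ON states, an event of probability at most $(1-\delta)^{w-1}$. By the maximal ergodic inequality, failure to be calm is contained in an event of probability at most $2(1-\delta)^{w-1}$ that depends on that user's channel alone. Since $|\mathcal A|=O(\rho w)$ and $w_0$ is large, Chernoff's bound applies.

*(G5).* Now realize the outcomes through independent i.i.d. sequences $(U_k,\bar D_k,\xi_k)$, one for each user. Here $U_k$ is uniform on $[0,1]$, $\bar D_k\ge1$ is geometric with mean $1/q_i$, and $D_k=\bar D_k\mathbf 1\{U_k\le\text{belief at the start of visit }k\}$. Condition on the history through slot $s$. The unrevealed randomness remains independent across users.

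Take a user on track at $s$. Its tags from decisions up to $s$ are at most $V[s]+2$. Its next tag depends only on its own remaining randomness, and is at expected distance $O(w)$ from $V[s]$. From this tag, define an ideal renewal process by (10), with $D_k$ replaced by $\bar D_k\mathbf 1\{U_k\le b_i\}$. Its mean increment is $\tau_i+b_i/q_i$.

Whatever the thresholds are, the ideal and actual tags agree for $2B$ steps unless some $U_k$ falls in $(u_i(w_i),b_i]$. This has probability at most $2B(1-\delta)^w=O(w^{-2})$.

Next couple the ideal process with a stationary renewal process having the same increment law. The first stationary point after $V[s]$ is at expected distance $O(w)$. A sum of $w^6$ of the variables $\xi_k$ has a unimodal density bounded by $O(w^{-3})$, so shifting it by $a$ changes its law by $O(|a|w^{-3})$ in total variation. Using the same ACK counts in both processes, we can make them coincide from step $w^6$ on, except with probability $O(w^{-2})$. By Markov's inequality, that step occurs before $V[s]+B/2$, except with probability $O(w^7/B)=O(w^{-2})$.

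These exceptional events are independent across users, and their expected number is $O(\rho/w)$. So at most $\eta\rho$ occur, with probability $1-e^{-cM}$.

Give the off-track users independent stationary processes as well. Each actual or stationary process has at most three points in an interval of length $2W+2\eta$. The stationary weight of such an interval $I$ has mean $\rho|I|$ and variance $O(\rho W)$. By Bernstein's inequality it is within $\eta\rho$ of its mean, except with probability $2e^{-cM/W}$. Take a union bound over endpoints in $V[s]+\eta\mathbb Z$, and sandwich the other intervals. ∎

### C. Mode 2: Every Slot Is Full

Work on $\Omega$. We prove by induction on $t\ge0$ that slots $1,\dots,t$ are full and

$$|y[s']-y[s]|\le\beta(1+|s'-s|/w)\quad\text{for all }s,s'\le t. \tag{11}$$

Both statements hold at $t=0$.

*Step 1: Credits follow the threshold.* Suppose (11) holds at $t$. Suppose also that, for some $\Gamma\ge0$, every interval $(s,t]$ containing $j$ decision slots of user $i$ has length at most $6w(j+1)+\Gamma$. We claim that

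$$|z_i[t]-y[t]|\le5/6+7\beta+\beta\Gamma/w. \tag{12}$$

Let $s$ be the user's last deferring decision, or the start of the frame if there is none. Since $\xi\in[1/6,5/6]$, we have $z_i[s]\le y[s]+5/6$, and each of the $j$ later decisions lowers the credit by at least $1/6$. Hence

$$z_i[t]-y[t]\le5/6-j/6+\beta(7+6j+\Gamma/w).$$

This gives the upper bound. The lower bound is symmetric, using the last non-deferring decision.

The stretch between consecutive decisions has at most $3w$ unmarked slots. So a calm user satisfies the hypothesis with $\Gamma=0$ and is on track. By (G4), $d_t\le\eta\rho$ whenever (11) holds at $t$.

*Step 2: Visits follow their tags.* Suppose a user is on track at $t-2$ and $t-1$, and slot $t$ uses a threshold $y$ within $\beta$ of $y[t-1]$. Then visit $k$ starts by slot $t$ if and only if $\phi_k\le t-y$. Since tags increase, four cases suffice.

- If $\sigma_k=t$, this is the decision rule.
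- If $\sigma_k=t-1$, then $z_{(k)}=z_i[t-2]\ge y-1$.
- For the last $k$ with $\sigma_k\le t-2$, we have $z_{(k)}\ge z_i[t-2]-1\ge y-2$.
- For the first $k$ with $\sigma_k>t$, either $z_{(k)}=z_i[t-1]<y+1$, or $\sigma_k\ge t+w$ and $z_{(k)}<y+2$.

Now suppose (11) holds at $t-1$, and let $-B\le s<t\le s+W$. Apply this equivalence at $s$ and at $t$, and apply (G5) at $s-B$. The interval $(V[s],t-y]$ is admissible there because the threshold moves by at most $\beta$ per slot. The $O(\eta\rho)$ off-track users each contribute $O(1)$ tags and starts. Therefore

$$\text{weight of elastic visits starting in }(s,t]=\rho\,(t-y-V[s])+O(\eta\rho). \tag{13}$$

*Step 3: Continuing visits.* Let $q,b,m,\theta$ be the parameters of one user in $\mathcal C$. Those of the others differ by $O(\eta)$. Put $n^*=\rho/m$ and $Z^*=\rho-n^*$, so that $qZ^*=bn^*$. By (13) with $s=t-1$, the number of new elastic visits under threshold $y$ is

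$$n[t]=n^*(1+y[t-1]-y)+O(\eta\rho). \tag{14}$$

Let $Z[t]$ be the number of elastic ACKs in slot $t$. Then $\ell_{\mathcal A}[t]=Z[t-1]+n[t]$, and (G2) gives

$$Z[t]=(1-q)Z[t-1]+bn[t]+O\big(\eta(\rho+\ell_{\mathcal A}[t])\big).$$

For $-B<t\le0$, this and (14) give $|Z[t]-Z^*|\le(1-\delta/2)|Z[t-1]-Z^*|+O(\eta\rho)$. Since $Z\le|\mathcal A|=O(\rho w)$, we get $Z[0]=Z^*+O(\eta\rho)$.

Similarly, $\ell_{\mathcal S}[t]\le(1-\delta/2)\ell_{\mathcal S}[t-1]+\eta\rho+2\nu$. So $\ell_{\mathcal S}[t]=O(\eta\rho)$ at all times.

In a full slot, (9) and (G1) now give $\ell_{\mathcal A}[t]=\rho+O(\eta\rho)$, and hence

$$Z[t]-Z^*=(1-q-b)(Z[t-1]-Z^*)+O(\eta\rho).$$

Here $1-q-b=\theta(1-b)\in[0,1-\delta]$. Thus $Z[t]=Z^*+O(\eta\rho)$, with a uniform constant, as long as all slots from 1 on are full.

*Step 4: Slot $t$ is full.* Assume the induction hypothesis at $t-1$. By (9), (G1) and Step 3, the load under threshold $y$ is

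$$F(x)+n^*(y[t-1]-y)+O(\eta\rho).$$

Because $\eta$ is small compared with $\beta$, this exceeds $F(x)+1$ at $y=y[t-1]-\beta$ and is below $F(x)-1$ at $y=y[t-1]+\beta$. Credits are almost surely distinct, so the load changes in unit steps as $y$ varies. A threshold that makes the slot full therefore exists.

*Step 5: The threshold satisfies (11).* For $\mathcal J\in\{\mathcal A,\mathcal S\}$, put $R_{\mathcal J}[t]=\sum_{i\in\mathcal J}a_i[t]X_i[t]/q_i$. A continuing visit has belief $1-q_i$, so

$$\ell_{\mathcal J}[t]+R_{\mathcal J}[t]-R_{\mathcal J}[t-1]=\sum_{\text{new visits in }\mathcal J}\Big(1+\frac{\pi_i}{q_i}\Big)+\sum_{i\in\mathcal J}\frac{a_i(X_i-\pi_i)}{q_i}. \tag{15}$$

Sum this over $(s,t]$, where $0\le s<t\le s+W$. The boundary terms contribute $O(\eta\rho)$ by Step 3, and so does the last sum by (G2). By (13), the elastic load totals $\rho(V[t]-V[s])+O(\eta\rho)$.

By (G3), each reserve draw contributes $m+O(\eta)$. Since $GW=O(\rho)$, the reserve load totals $G(t-s-y'[t]+y'[s])+O(\eta\rho)$. The total load is $F(x)(t-s)+O(1)$, because the slots are full. Subtracting, and using (9) and (G1), gives

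$$y[t]-y[s]=-\frac G\rho\,(y'[t]-y'[s])+O(\eta), \tag{16}$$

where the first term is absent if $\mathcal S=\emptyset$. Choose $\eta$ so that the error is at most $\beta/8$.

If $\mathcal S=\emptyset$, then $W=w$, and (11) follows by splitting an interval into pieces of length at most $w$.

Otherwise, over each block $(jW,(j+1)W]$, the first term in (16) moves $y$ by $\beta/4$: downward if $y[jW]>0$ and upward if not. Inductively, $|y|\le3\beta/8$ at block ends and $|y|\le\beta/2$ within blocks. Again (11) follows, and the induction is complete.

### D. Mode 2: Individual Throughputs

Write $Y\approx Y'$ if $\mathbb E[|Y-Y'|\mathbf 1_\Omega]\le N^C(\sqrt T+Te^{-c\mathcal E})$. In particular, a martingale with at most $T$ bounded increments is $\approx0$, and $T'\approx T$. Let $Y_i$ be the number of ACKs of user $i$ in the frame, and write $y=y[T']$ and $y'=y'[T']$.

For an elastic user, the stretch between decisions $k$ and $k+1$ has length at most $2w+\bar D_k$. So (12) applies with

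$$\Gamma=2\max_{k\le T}\Big|\sum_{l\le k}(\bar D_l-1/q_i)\Big|.$$

Doob's inequality gives $\mathbb E\Gamma=O(\sqrt T)$, and thus $z_i[T']\approx y$.

Suppose the user makes $n$ decisions, of which $J$ are deferrals, and let $\Delta_i=p_i\theta_i^{w_i}$. Counting credit, slots and conditional success probabilities gives, respectively,

$$J-n(\tau_i-w_i)\approx y,\qquad T\approx nw_i+J+Y_i,\qquad q_iY_i\approx nu_i(w_i)+J\Delta_i.$$

Solving these relations for the ACK count and the airtime $n+Y_i$ gives

$$Y_i\approx x_iT-\big(x_i-(1-x_i)\Delta_i/q_i\big)y,$$

$$n+Y_i\approx f_iT-k_iy,\qquad k_i:=f_i-(1-f_i)\Delta_i/q_i\ge f_i/2.$$

A reserve user has $\approx\nu_i(T-y')$ visits, by the wheel estimate. By (G3), it has $Y_i\approx x_i(T-y')$ and airtime $\approx f_i(T-y')$. A rigid user has $\mathbb EY_i=x_iT$, and its airtime is $\approx f_iT$ by the variance bound in Lemma 4.

All slots from 1 on are full, so the airtimes sum to $\approx F(x)T$. Hence

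$$y\sum_{i\in\mathcal A}k_i+y'\sum_{i\in\mathcal S}f_i\approx0.$$

If $\mathcal S=\emptyset$, this gives $y\approx0$. Otherwise $|y|\le\beta/2$, and it gives $y'\approx0$. In both cases $Y_i\approx x_iT$ for every elastic or reserve user.

Each user is blocked in at most $3B+T\Pr(\Omega^c)$ slots in expectation. By Lemmas 3 and 4, its real throughput is at least

$$x_i-N^C\big(T^{-1/2}+Te^{-c\mathcal E}\big). \tag{17}$$

For $c_1\le c/6$, the subtracted term is at most $3N^Ch^2\le h/2$.

### E. Mode 3

Here $\mathcal E\asymp\sqrt r$ and $\nu_i\le C/\sqrt r$. Since $m_i\nu_i\le f_i$, the blank weight is nonnegative, and the total weight satisfies $\nu\asymp M$. There are at most $M$ draws per slot, so draws of the same user are at least $c\sqrt r$ slots apart.

Let $\Omega$ be the event that no visit lasts more than half this long. Then $\Pr(\Omega^c)\le NTe^{-c\mathcal E}$. On $\Omega$, every nonblank draw starts a visit at a belief within $e^{-c\mathcal E}$ of $b_i$.

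If the frame makes $K$ draws, user $i$ has $Y_i\approx x_iK/\nu$ and airtime $\approx m_i\nu_iK/\nu$. Counting all places gives

$$MT\approx\Big(\nu_0+\sum_im_i\nu_i\Big)K/\nu=MK/\nu.$$

So $Y_i\approx x_iT$, and (17) holds again. ∎

## Appendix D. Proof of Proposition 2

We use Loynes' theorem [23] in the following form. Suppose arrivals and offered services are jointly stationary and ergodic, and the mean arrival is below the mean service. Then the queue has a finite stationary version, and from any finite initial value it coincides with that version after an almost surely finite time.

Fix $\lambda$ and condition on $U$. Almost surely no $\lambda_i$ lies on the grid. By the strong law, the target eventually equals a fixed $x$, with $x_i\le\lambda_i+2h$ and either $x_i\ge\lambda_i+h$ or $x_i=b_i$.

Consider using this $x$ in every frame. The services in a frame are a fixed function of that frame's channel path and fresh randomness. With the uniform offset, the service process is stationary, ergodic and independent of the arrivals. The actual services agree with it after a finite time. So $\lambda$ is supported whenever each throughput in Proposition 1 exceeds $\lambda_i$. Averaging over $U$ preserves convergence in distribution.

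*(i).* If $F(\lambda)\le M-(C_1+1)\sqrt M$, then $F(x)\le F(\lambda)+CNh\le M-g$, so $x$ is light. Each user has throughput at least $\lambda_i+h/2$, or exactly $b_i>\lambda_i$.

*(ii).* The convex set $\Lambda_{rel}$ contains $c\mathbf 1/N$. So $\lambda+2h\mathbf 1\in\Lambda_{rel}$ for every $\lambda\in(1-CNh)\Lambda_{rel}$, which excludes a fraction at most $CN^2h$. For the remaining $\lambda$ we have $x\ge\lambda+h\mathbf 1$ and $F(x)\le M$. By Lemma 2, it suffices to show that the other conditions for regularity fail with $\mu$-probability at most $e^{-c\mathcal E}$.

Let $N\le M^3$. The marginal densities are at least $cr$ wherever $\tau_i\ge w$. By Lemma 1(i),

$$\mu\big(w\le w_i<2w,\ \tau_i-w_i\in[0.4,0.6]\big)\ge cr/w,\qquad\mu\big(L+1\le\tau_i\le2L-1\big)\ge cr/L.$$

Since $|\mathcal C|\ge\eta^2N$ and $w\le2w_0r$, the expected numbers of such users in $\mathcal C$ are at least $c'Mw$ and $c'Mw^2/L$, with $c'$ independent of $\gamma$. Take $\gamma\le c'/4$.

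By Chernoff's bound, the two counts fall short with probabilities at most $e^{-cN}$ and $e^{-cMw^2/L}$. The second count is needed only if $W<w$, in which case $Mw^2/L\ge c\mathcal E$ by (8). Passing from $\lambda$ to $x$ changes these $\tau_i$ by $O(L^2h)<0.01$, so $x$ is regular.

Let $N>M^3$. Then $\omega\ge cr$, so $\mu(\tau_i<2\sqrt r)\le Ce^{-c\sqrt r}$. Since $h=o(r^{-1/2})$, $\tau_i(\lambda_i)\ge2\sqrt r$ implies $\tau_i(x_i)\ge\sqrt r$. A union bound completes the proof. ∎

## Appendix E. Proof of Proposition 3

We exhibit open sets that contain no supported vector. Such sets are disjoint from $\Lambda_{str}$.

Let a policy obeying (2) support $\lambda\in\prod_i(0,b_i)$, and evaluate $\tau_i,w_i,f_i$ at $\lambda_i$. Let $\varphi_0$ be the rate of slots with load below $M$. Summing (6), and using $\theta_i\ge\delta$, gives

$$M-F(\lambda)\ge\varphi_0+\sum_i\big(\delta^{w_i+2}\varphi_i+\delta^2\varphi_i'\big). \tag{18}$$

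### A. A Missing Fraction of at Least $e^{-C(M+\sqrt r)}$

Let $k=\lceil\sqrt r\rceil+k_0$, where the constant $k_0\ge1$ is an integer such that $\tau_1\ge k$ implies $f_1\le1/2$. Suppose $\tau_1\in(k,k+1)$. Call a slot *defective* if it has load below $M$, an interruption of any user, or a timing fault of user 1.

Let user 1 send a NACK in slot $s$. With conditional probability at least $\delta^{2M}$, all transmissions in slots $s+k-1$ and $s+k$ succeed. In that case some slot of $(s,s+k+1]$ is defective. Otherwise, $M$ other users would be served at $s+k-1$ and would keep their places through $s+k+1$, causing a timing fault of user 1.

User 1 has NACK rate at least $c/k$, so defects have rate at least $c\delta^{2M}/k^2$. By (18), $F(\lambda)\le M-\epsilon$ with $\epsilon=e^{-C(M+\sqrt r)}$.

It remains to measure the excluded set $\{\tau_1\in(k,k+1),\ M-\epsilon<F<M\}$. Let $v_-$ be the volume function of Appendix B for users $2,\dots,N$, and put $M'=M-f_1$. Concavity of $v_-^{1/(N-1)}$ gives

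$$v_-(M')\ge(1-f_1/M)^Nv_-(M)\ge e^{-C\sqrt r}v(M).$$

Let $\omega'$ be the right derivative of $\log v_-$ at $M'$. If $r$ exceeds a large constant, Lemma 2 gives $\omega'\ge1$.

Otherwise $N\le CM$. A fraction at least $c^N$ of $\prod_{i\ge2}[0,b_i]$ has all $f_i>3/4$, and $3(N-1)/4\ge M$. Concavity of $\log v_-$ then gives

$$\omega'\ge N^{-1}\log\big(v_-(N)/v_-(M')\big)\ge c^N/N\ge e^{-CM}.$$

For each admissible $\lambda_1$, the excluded slice has volume at least $v_-(M')(1-e^{-\omega'\epsilon})$. These $\lambda_1$ fill an interval of length at least $c/k^2$. Integrating gives a missing fraction of at least $e^{-C(M+\sqrt r)}$.

For any fixed $c_0>0$, this proves the proposition when $\mathcal E\ge c_0M$.

### B. The Case $\mathcal E<c_0M$

We choose the small constant $c_0$ last, and the constants below do not depend on it. In this case $r>1/c_0$, $\omega\asymp r$, and $\mathcal E\ge\max\{M/r,(Nr)^{1/3}\}$. Call $\lambda$ *typical* if

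$$\#\{i:\tau_i\ge\mathcal E\}<C_2\mathcal E^2\quad\text{and}\quad\sum_if_i^2<C_2M/r.$$

Under $\mu$, the count has mean at most $CNr/\mathcal E\le C\mathcal E^2$. Also, since $f_i\le1$,

$$\mathbb E_\mu e^{\omega f_i^2/2}\le1+\tfrac\omega2\,\mathbb E_\mu\big[f_i^2e^{\omega f_i/2}\big]\le1+C/r.$$

For large $C_2$, Chernoff's bound and Lemma 2 therefore give

$$\mathbb P_{vol}(\text{not typical})\le3N^2\big(e^{-\mathcal E^2}+e^{-M}\big). \tag{19}$$

We will show that every supported typical $\lambda$ has $F(\lambda)\le M-e^{-C\mathcal E}$. We may assume $F(\lambda)\ge M-1$. Let $H=\{i:\tau_i<\mathcal E\}$, so that $\sum_{i\in H}f_i\ge M-C\mathcal E\ge M/2$. A *fault* now means a timing fault or an interruption of a user in $H$. Let $\varphi$ be the total fault rate. By (18), it suffices to prove $\varphi\ge e^{-C\mathcal E}$.

*Change of measure.* Choose $s$ uniformly in a long horizon. We omit terms that vanish along the sequence of horizons defining the rates. Consider the window $(s,s+K]$, where $K=\lceil M/\mathcal E\rceil$. Put $\zeta=C_3/K$ for a large constant $C_3$. For small $c_0$ we have $\zeta\le\delta/2$.

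Let $\tilde P$ be the law under the same policy when each transmission in the window succeeds with conditional probability $\pi_i+\zeta$, with $\pi_i$ still computed by (3). Let $\mathcal F$ be the event of a fault in the window. The window has at most $MK$ transmissions, so the Cauchy–Schwarz inequality gives

$$\tilde P(\mathcal F)^2\le\Pr(\mathcal F)(1+C\zeta^2)^{MK}\le K\varphi\,e^{CC_3^2\mathcal E}. \tag{20}$$

*Counting visits.* For $i\in H$, let $n_i$ count the visits that start in the window before its first fault. Put $\bar\nu_i=f_i-\lambda_i\asymp f_i\asymp1/w_i$.

For $j=0,\dots,w_i-1$, consider the event that $i$ sends a NACK at $s-j$ and has no fault in $(s-j,s]$. These events are disjoint. By (6), each has probability at least $\bar\nu_i-\mathcal E\varphi$ under either law.

On the $j$th event, and outside $\mathcal F$, successive visits start no later than $s+\chi+S_l$, $l\ge0$, whenever these times lie in the window. Here

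$$\chi=w_i+1-j,\qquad S_l=\sum_{k=1}^l(w_i+1+\bar D_k).$$

The $\bar D_k$ are i.i.d. geometric variables with mean $1/(q_i-\zeta)$, independent of the history through $s$, that dominate the visits' ACK counts in the window.

As $\chi$ ranges over $2,\dots,w_i+1$ and $l$ over the nonnegative integers, the numbers $\chi+S_l$ are distinct. They cover $\{1,\dots,K\}$ except for 1 and for gaps of sizes $\bar D_k+1$ with $k\le K/w_i$. Hence

$$\tilde{\mathbb E}n_i\ge\bar\nu_i\big(K-1-CK/w_i\big)-K\big(\mathcal E\varphi+\tilde P(\mathcal F)\big). \tag{21}$$

*Counting airtime.* Before the first fault, (15) holds for $H$ with $q_i-\zeta$ in place of $q_i$ and $\pi_i+\zeta$ in place of $\pi_i$. Whether a slot contains a fault is known before its outcomes are drawn, so the stopped martingale term has mean zero under $\tilde P$. The boundary terms are $O(M)$, and each counted visit starts at belief at least $u_i(w_i)$. Thus

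$$MK+CM\ge\sum_{i\in H}\Big(1+\frac{u_i(w_i)+\zeta}{q_i}\Big)\tilde{\mathbb E}n_i.$$

Insert (21), and use $u_i(w_i)\ge u_i(\tau_i)-1/w_i$ and $(1+u_i(\tau_i)/q_i)\bar\nu_i=f_i$. This yields

$$MK+CM\ge(1+c\zeta)K\sum_{i\in H}f_i-CK\sum_if_i^2-CNK\big(\mathcal E\varphi+\tilde P(\mathcal F)\big).$$

By typicality and $K\mathcal E\le2M$, the first two terms on the right total at least $MK+cC_3M-CM$, where $c,C$ do not depend on $C_3$. Taking $C_3$ large, and using $K\le M$, gives $\mathcal E\varphi+\tilde P(\mathcal F)\ge c/N$. With (20), this proves $\varphi\ge e^{-C\mathcal E}$.

Consequently, for some $\epsilon=e^{-C\mathcal E}$, no typical vector in $\prod_i(0,b_i)$ with $F>M-\epsilon$ lies in $\Lambda_{str}$. By Lemma 2, this layer has $\mathbb P_{vol}$-measure at least $\epsilon/2$. Since $M>\mathcal E/c_0$, the bound (19) is at most $\epsilon/4$ for small $c_0$ and large $N$. The missing fraction is therefore at least $\epsilon/4$. ∎
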